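# Tight Approximation Bounds for Matching Users and Creators over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Huttenlocher et al. (2024) model a platform that recommends $K$ creators to each user and permanently loses the users and creators it fails to satisfy. They show that long-run average engagement is NP-hard to approximate within any constant, and that the myopic user-centric algorithm can obtain none of it. We study the same market with horizon $T$ or discount factor $1-1/T$, where the user-centric algorithm has approximation ratio at least $1/T$. We determine how far this can be improved in polynomial time, for fixed $K$ and $T$ and assuming P $\neq$ NP.

For $K\ge2$, the ratio can be improved by at most an absolute constant factor, and by at most $3+O(K^{-1/2})$, even when types have dimension $O(K)$. For $K=1$, the best ratio is $(2+o(1))\ln T/T$ as $T\to\infty$. In this case, both the dimension of the hard instances and the exponent in the running time of the matching algorithm depend on $T$.

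## 1 Introduction

A content platform has to retain two populations at once. Creators stay if they reach enough users, and users stay if they are shown relevant creators, so a departure on either side can cause departures on the other. Huttenlocher, Li, Lyu, Ozdaglar and Siderius (2024) formalize this feedback and prove two negative results. The User-Centric (UC) algorithm, which shows each user her $K$ favorite creators, can lose the whole market. The Forward-Looking (FL) algorithm, which is optimal, is NP-hard to approximate within any constant factor.

Both results concern average engagement over an infinite horizon, which gives no credit to a market that eventually empties. A platform that plans for $T$ time steps cares about how fast it empties. For such a platform, the first step of UC already earns a $1/T$ fraction of the optimum. The two negative results leave open whether an efficient algorithm that accounts for departures can guarantee much more, such as $1/\sqrt T$ or $1/\log T$.

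We answer this question for fixed $K$ and $T$, assuming P $\ne$ NP. Our first result is that when $K\ge2$, no polynomial-time algorithm improves on the guarantee $1/T$ by more than an absolute constant factor. For large $K$, the factor is at most $3+o(1)$. The hard instances have dimension $O(K)$, independent of $T$. In the worst case, then, ignoring creators is within a constant factor of the best efficient policy.

We then turn to $K=1$, where the answer is different. We prove that no polynomial-time algorithm has ratio above $(2\ln T+O(1))/T$, using instances whose dimension depends only on $T$. On these instances, overlaps between audiences cost a market of relative size $x$ about $x^2/2$ per step, so its size at time $t$ is at most about $2/t$.

Finally, we show that this bound has the right leading constant. Our Gradual Release (GR) algorithm gives up some users at each step to provide an audience for the creators it keeps. For $K=1$ and each large fixed $T$, it runs in polynomial time and has ratio $(2\ln T-O(\ln\ln T))/T$ on all instances.

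### 1.1 Literature Review

The most closely related paper is Huttenlocher et al. (2024), whose dynamics we use unchanged. Their hardness proof concerns a static matching problem, to which the infinite-horizon objective reduces. Our lower bounds must also control policies that never stabilize. Our type vectors extend their polynomial encoding of graphs.

Mladenov et al. (2020) study departures of creators alone. Ben-Porat and Torkan (2023) treat a finite horizon with a constant number of departing creators, and show the importance of subsidizing creators with suboptimal recommendations. Users do not leave in either model. Here, a subsidy can cost the platform the user who provides it.

The static problem is a matching problem with lower quotas. Arulselvan et al. (2018) determine its approximability in the many-to-one case. They also show that with non-uniform quotas on both sides, deciding whether the optimum is positive is NP-hard. Bender et al. (2013) apply randomized rounding to assignment with minimum quantities.

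Our reductions start from the hardness of Max $k$-Cover (Feige 1998). The idea of using its whole coverage curve appears in Feige et al. (2004), Dobzinski and Vondrák (2012) and Kapralov et al. (2013). The last of these applies it over stages in which an adversary removes agents. In our setting the platform has full information, and its own choices cause the departures.

## 2 The Model of Content Recommendations

### 2.1 Types, Participation Constraints and Platform Dynamics

There are $U$ users and $C$ creators, whose types $u_i,c_j\in\mathbb R^D_{\ge0}$ are unit vectors. We assume that the inner products $u_i^\top c_j$ are rational and given in the input. User $i$ is *happy* with creator $j$ if $u_i^\top c_j\ge\bar e$.

Let $\mathcal U_t$ and $\mathcal C_t$ be the players present at time $t=0,1,\dots$. A *policy* assigns each $i\in\mathcal U_t$ a set $R_t(i)\subseteq\mathcal C_t$ of at most $K$ creators, and earns
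$$E_t=\sum_{i\in\mathcal U_t}\sum_{j\in R_t(i)}u_i^\top c_j .$$
A user stays if she receives $K$ creators and is happy with all of them. A creator stays if at least $\bar a$ users, happy or not, are assigned to her. Everyone else leaves permanently. A *stable set* is a set of players with an assignment under which all of them stay. We assume $\bar a\ge1$, since UC is optimal when $\bar a=0$.

### 2.2 Platform Objectives

Fix an integer $T\ge2$. The value of a policy is $V=\sum_t\gamma_tE_t$, where either $\gamma_t=\mathbf 1[t<T]$ or $\gamma_t=(1-1/T)^t$. All our results hold for both objectives. In both cases, $\gamma_t$ is non-increasing and
$$\gamma_0=1,\qquad \sum_t\gamma_t=T,\qquad \gamma_t\ge1-t/T,\qquad \sum_{t\ge T^2}\gamma_t\le1. \tag{1}$$
Let OPT be the largest value of any policy. An algorithm has *ratio* $\alpha$ if it always finds a policy with $V\ge\alpha\,\mathrm{OPT}$.

Let $M$ be the engagement of UC at time $0$. No policy earns more than $M$ in any step, which gives our baseline.

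**Proposition 1 (Guarantee of User-Centric).** *On every instance, $V(\mathbf{UC})\ge M\ge\mathrm{OPT}/T$.*

### 2.3 Example

**Example 1.** Let $K=1$ and $\bar a=2$. Take $2^m$ users with distinct but nearly equal types, and one creator of each type. UC gives each creator one user, so it loses every creator at time $0$ and has value $M=2^m$.

If $\bar e=0$, assigning everyone to one creator earns nearly $M$ at every step. Hence Proposition 1 is tight for $K=1$.

If $\bar e=1$, the only stable set is empty. The platform can still send half of the remaining users to the creators of the other half at each step. The first half leaves, while the second half and their creators stay. This earns nearly $2^{m-t}$ at each time $t\le m$, so stable sets no longer determine the optimum.

## 3 Hardness of Approximation

### 3.1 Multiple Recommendations per User

**Theorem 1 (Inapproximability when $K\ge2$).** *There are constants $\beta_2,\beta_3,\dots$ with $\beta_K=3+O(K^{-1/2})$, and dimensions $D_K=O(K)$, with the following property. Fix $K\ge2$ and $T\ge2$. Unless* P = NP, *no polynomial-time algorithm has ratio greater than $\beta_K/T$ on instances with this $K$ and dimension $D_K$.*

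The constants $\beta_K$ are uniformly bounded. Theorem 1 therefore says that the guarantee of UC is optimal up to an absolute constant.

As a proof sketch, we take the sets of a Max $k$-Cover instance as creators, and $K$-tuples of elements or of sets as users. An exact cover gives a stable set containing most users. If no good cover exists, a large group of creators covers the element tuples unevenly, while a small group satisfies few set tuples. In both cases, the group satisfies fewer users than it needs as an audience, so the population decays geometrically under every policy. The full proof is in Appendix A.2.

### 3.2 One Recommendation per User

**Theorem 2 (Inapproximability when $K=1$).** *There is an absolute constant $\beta$ with the following property. For each fixed $T\ge2$ there is a dimension $D(T)$ such that, unless* P = NP, *no polynomial-time algorithm has ratio greater than $(2\ln T+\beta)/T$ on instances with $K=1$ and dimension $D(T)$.*

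In the proof, creators who need an $x$ fraction of all users as their audience can make only about a $1-e^{-x}$ fraction happy. Iterating $x\mapsto1-e^{-x}$ gives a sequence asymptotic to $2/t$, the classical survival probability of a critical Poisson branching process. Appendix A.3 shows that no policy, including one that uses creators who are about to leave, improves the constant $2$.

## 4 The Gradual Release Algorithm (GR)

Throughout this section, $K=1$. Let $w_{ij}=u_i^\top c_j$ if $i$ is happy with $j$, and $w_{ij}=0$ otherwise.

### 4.1 The Algorithm

**Definition 1 (Roster).** A *roster* is a list of disjoint, possibly empty groups of users $Q_1,\dots,Q_m$. Each group $Q_r$ has a *host* creator $j_r$ with whom all its members are happy. Hosts may repeat. Write $P(r)=\sum_{r'\le r}\min\{|Q_{r'}|,\bar a\}$.

A roster defines a policy. Set $m_0=m$ and $m_{t+1}=\lfloor P(m_t)/\bar a\rfloor$. At time $t$:

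- Assign the first $m_{t+1}$ groups to their hosts.
- For each such group with $|Q_r|<\bar a$, assign $\bar a-|Q_r|$ further users to $j_r$, taken from groups $m_{t+1}+1,\dots,m_t$.
- Assign all other users arbitrarily.

**Lemma 1 (Releasing a roster).** *This policy is well defined. Suppose that integers $h_0,\dots,h_\tau\in[0,m]$ satisfy $P(h_t)\ge\bar a\,h_{t+1}$ for all $t<\tau$. Then*
$$E_t\ge\sum_{r\le h_{t+1}}\sum_{i\in Q_r}w_{ij_r}\qquad\text{for all }t<\tau .$$

*Proof.* Suppose inductively that the first $m_t$ groups and their hosts are present at time $t$. The number of further users needed is $\bar am_{t+1}-P(m_{t+1})\le P(m_t)-P(m_{t+1})$, and the released groups contain at least this many. Hence the first $m_{t+1}$ groups and their hosts stay. Since $P$ is non-decreasing, induction also gives $m_t\ge h_t$. ∎

GR builds the following policies, which are specified in Appendix B, and returns the one with the largest value over the first $T^2$ steps:

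1. UC.
2. The best plan that uses at most $T^7$ creators.
3. For each $k\le C$, the policy of a roster with $k$ valuable creators followed by a reserve of users.
4. For each $k\le C$, the policy of a roster rounded from a linear program, when that program is feasible.

### 4.2 Performance Guarantee

**Theorem 3 (Approximation of Gradual Release).** *Let $K=1$ and fix a sufficiently large $T$. GR is deterministic and runs in polynomial time, with an exponent depending on $T$. On every instance, in any dimension,*
$$V(\mathbf{GR})\ge\frac{2\ln T-O(\ln\ln T)}{T}\,\mathrm{OPT},$$
*where the implied constant is absolute.*

Together, Theorems 2 and 3 show that the best polynomial-time ratio for $K=1$ is $(2+o(1))\ln T/T$, unless P = NP.

The proof considers the creators that an optimal policy retains until time about $T/\ln^2T$. If there are few of them, we enumerate them. If the optimal policy retains far more users than these creators need, we find a reserve that supports equally many creators for about $8\ln T$ steps. Otherwise, the creators are almost self-supporting, and rounding collects about a $2/t$ fraction of their value at time $t$. The full proof is in Appendix B.

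## 5 Conclusion and Future Work

Assuming P $\ne$ NP, the best polynomial-time ratio for fixed $K$ and $T$ in unrestricted dimension is $\Theta(1/T)$ when $K\ge2$, and $(2+o(1))\ln T/T$ when $K=1$. Several questions remain.

- For large $K$, the constant in $\Theta(1/T)$ lies between $1$ and $3+o(1)$. We do not know its value.
- The dimension in Theorem 2 depends on $T$. A better ratio may be possible in a small fixed dimension.
- GR serves to show that Theorem 2 is tight, and its enumeration step is impractical. It is open whether the constant $2$ can be reached in time polynomial in $T$ as well.

## A Proofs on Hardness of Approximation

### A.1 Preliminaries

We use the following form of Feige's theorem, stated in Dobzinski and Vondrák (2012, Section 4.2).

**Theorem 4 (Feige 1998).** *For every $\epsilon>0$ there are constants $s,d$ such that the following is NP-hard. Given a family of sets of size $s$ on $n=ks$ elements, with each element in exactly $d$ sets, distinguish between:*

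- *YES: some $k$ of the sets partition the elements.*
- *NO: for every $\ell\le k$, any $\ell$ sets cover at most $(1-(1-1/k)^\ell+\epsilon)n$ elements.*

The family has $dk$ sets. We may assume that $k$ exceeds any given constant, since smaller instances can be solved directly. For $x\le1$, we have $(1-1/k)^{xk}\ge e^{-x}(1-k^{-2})^{xk}\ge e^{-x}-1/k$. So if $k\ge1/\epsilon$, then in the NO case
$$\text{any } xk\le k \text{ sets cover at most }(1-e^{-x}+2\epsilon)n\text{ elements.}\tag{2}$$

The next lemma extends the construction of Huttenlocher et al. (2024, Appendices A.1 and B.2), where users have at most two neighbors.

**Lemma 2 (Type vectors).** *Fix $\Delta$, and consider a bipartite graph in which each user is adjacent to between $1$ and $\Delta$ creators. In polynomial time, one can construct types of dimension $2\Delta+4$ and a threshold $\bar e>0$ such that $u_i^\top c_j=\bar e$ on edges and $u_i^\top c_j<\bar e$ on non-edges.*

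*Proof.* Number the creators $1,\dots,C$. For user $i$, write
$$g_i(x)=\prod_{j\text{ adjacent to }i}(x-j)^2=\sum_{r=0}^{2\Delta}g_{ir}x^r .$$
Let $G=\max_{i,r}|g_{ir}|$ and $H=\sum_{r=0}^{2\Delta}C^r$. The vectors
$$\tilde u_i=(G-g_{i0},\dots,G-g_{i,2\Delta},\,G),\qquad \tilde c_j=\Big(1,j,\dots,j^{2\Delta},\,H-\sum_{r=0}^{2\Delta}j^r\Big)$$
are non-negative, and $\tilde u_i^\top\tilde c_j=GH-g_i(j)$.

Divide all vectors by an integer $\lambda$ that exceeds their norms. Complete them to unit vectors with two more coordinates, one used only by users and the other only by creators. These coordinates are square roots of rationals and do not affect any $u_i^\top c_j$. Set $\bar e=GH/\lambda^2$. ∎

On such an instance, a stable set with $N$ users gives $\mathrm{OPT}\ge K\bar eNT$. Since $|\mathcal U_t|$ is non-increasing and $\sum_{t\ge T}\gamma_t=\sum_{t<T}(1-\gamma_t)$, every policy satisfies
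$$V\le K\bar e\sum_t\gamma_t|\mathcal U_t|\le K\bar e\sum_{t<T}|\mathcal U_t| .$$
To rule out ratios above $B/T$, it thus suffices to find an $N$ such that YES instances have a stable set with $N$ users, while on NO instances every policy satisfies
$$\sum_{t<T}v_t\le B,\qquad\text{where }v_t:=|\mathcal U_t|/N.\tag{3}$$
Simulating an algorithm with a better ratio for $T$ steps would then distinguish the two cases. In both proofs below, we write $x_t=|\mathcal C_t|/k$.

### A.2 Proof of Theorem 1

**Reduction procedure.** Apply Theorem 4 with $\epsilon=1/100$. By (2), any $k$ sets of a NO instance cover at most $2n/3$ elements. Replacing each element by $7d$ copies, we may assume $s\ge7d$. Both $s$ and $d$ are absolute constants. Let $\mu=s^{-K}$.

The creators are the sets, and there are two kinds of users:

- One for each of the $n^K$ ordered $K$-tuples of elements. She is happy with the sets that contain at least one of her elements.
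- One for each of the $(dk)^K\le7^{-K}n^K$ ordered $K$-tuples of sets. She is happy with the sets in her tuple.

Lemma 2 realizes this in dimension $2dK+4$. Define
$$N=(s^K+1)\,k(k-1)\cdots(k-K+1),\qquad \bar a=KN/k .$$
Since $N/n^K\to1+\mu$ as $k\to\infty$, we may assume $N\ge(1+3\mu/4)n^K$. In particular, $v_0\le1+7^{-K}$.

**YES instances.** Keep the $k$ sets of the partition. Keep the tuples of $K$ distinct such sets, and the tuples of elements that lie in $K$ distinct such sets. Assign each of these $N$ users to her $K$ sets. By symmetry, each creator has audience $KN/k=\bar a$, so this is a stable set.

**NO instances.** Fix a policy and a time $t$, and let $x=x_{t+1}$. Counting recommendations gives $\bar a|\mathcal C_{t+1}|\le K|\mathcal U_t|$, that is,
$$x\le v_t\le1+7^{-K}.\tag{4}$$
Draw $K$ elements independently and uniformly. Let $\kappa_b$ be the number of sets in $\mathcal C_{t+1}$ that contain the $b$-th element. Then
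$$0\le\kappa_b\le d,\qquad \mathbb E\kappa_b=x,\qquad \Pr(\kappa_b=0)\ge\tfrac13-7^{-K}\ge\tfrac14 .$$
The last bound holds because any sets beyond the first $k$ cover at most $7^{-K}n$ elements.

Let $\Sigma=\sum_b\kappa_b$ and $\phi=\Pr(\Sigma\ge K)$. Each user in $\mathcal U_{t+2}$ is happy with $K$ creators of $\mathcal C_{t+1}$. At most $\phi n^K$ element tuples and at most $(xk)^K=\mu x^Kn^K$ set tuples have this property. Therefore
$$v_{t+2}\le\frac{\phi+\mu x^K}{1+3\mu/4}.\tag{5}$$

We claim that $\phi+\mu x^K\le(1+\mu/2)x$. If $x\le1/2$, then $\phi\le x$ by Markov's inequality, and $x^K\le x/2$ because $K\ge2$.

Now suppose $x>1/2$, so that $\Pr(\kappa_b>0)\ge1/(2d)$. Condition on $\kappa_1>0$ and on the value of $\Sigma-\kappa_2$. If this value is $K$, then $\kappa_2>0$ implies $\Sigma\notin\{0,K\}$. Otherwise, $\kappa_2=0$ implies the same. Hence $\Pr(\Sigma\notin\{0,K\})\ge1/(8d^2)$, and
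$$x-\phi=\mathbb E\Big[\frac\Sigma K-\mathbf 1[\Sigma\ge K]\Big]\ge\frac{\Pr(\Sigma\notin\{0,K\})}K\ge\frac1{8Kd^2}\ge2\mu\ge\mu x^K .$$
Here we used $(7d)^K\ge16Kd^2$ and $(1+7^{-K})^K\le2$. This proves the claim.

By (4) and (5), $v_{t+2}\le\rho v_t$ with $\rho=(1+\mu/2)/(1+3\mu/4)<1$. So $\sum_tv_t\le2(1+7^{-K})/(1-\rho)$, which gives (3) with a constant that depends only on $K$.

**Large $K$.** If $x\le2/3$, Chebyshev's inequality gives
$$\phi\le\frac{K\,\mathbb E\kappa_1^2}{(K/3)^2}\le\frac{9dx}K .$$
If $x>2/3$, then $\operatorname{Var}\kappa_1\ge x^2/4\ge1/9$. The $\kappa_b$ are bounded by an absolute constant and $\mathbb E\Sigma\le K+K7^{-K}$, so the Berry–Esseen theorem gives $\phi\le1/2+O(K^{-1/2})$.

For large $K$, (5) therefore yields $v_2,v_3\le1/2+O(K^{-1/2})\le2/3$. By (4), the Chebyshev bound then applies at all $t\ge2$, and gives $v_{t+2}\le(9d/K+\mu)v_t$. Since $v_0,v_1\le1+7^{-K}$, we obtain $\sum_tv_t\le3+O(K^{-1/2})$. ∎

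### A.3 Proof of Theorem 2

Let $\psi(x)=x-1+e^{-x}$, which is increasing on $[0,\infty)$.

**Lemma 3 (Comparison sequence).** *There is a positive decreasing sequence $b_t$ such that $b_0=2$, $\sum_{t<T}b_t\le2\ln T+O(1)$, and $b_t-b_{t+1}<\psi(b_{t+2})$ for all $t$.*

*Proof.* Let $b_t=2/z_t$, where $z_0=1$ and $z_{t+1}=z_t+\big(z_t/(z_t+2)\big)^2$. Each increment lies in $[1/9,1)$. Hence $z_t\ge1+t/9$, and the increment at time $t$ is at least $1-4/(z_t+2)\ge1-36/(t+27)$. It follows that $z_t\ge t-O(\log t)$, which gives the bound on the sum.

The inequality $e^{-x}\ge(2-x)/(2+x)$ gives $\psi(x)\ge x^2/(2+x)$ for $x\ge0$. Using $z_t/(z_t+2)\le z_{t+1}/(z_{t+1}+2)$, we obtain
$$b_t-b_{t+1}=\frac{2}{z_tz_{t+1}}\Big(\frac{z_t}{z_t+2}\Big)^2\le\frac2{(z_t+2)(z_{t+1}+2)}<\frac2{z_{t+2}(z_{t+2}+1)}\le\psi(b_{t+2}).\qquad∎$$

*Proof of Theorem 2.* Choose $\epsilon>0$ such that $b_t-b_{t+1}\le\psi(b_{t+2})-2\epsilon$ for all $t\le T$, and apply Theorem 4. The users are the elements, the creators are the sets, and each user is happy with the sets containing her. Lemma 2 realizes this in dimension $2d+4$, which depends only on $T$. Let $\bar a=s$ and $N=n$. In the YES case, the partition is a stable set with $N$ users.

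Consider any policy on a NO instance. At time $t$, at least $x_{t+1}n$ distinct users are assigned to creators in $\mathcal C_{t+1}$, so $x_{t+1}\le1$. By (2), at least $(\psi(x_{t+1})-2\epsilon)n$ of these users are unhappy and leave. Also, the sets in $\mathcal C_{t+1}$ cover $\mathcal U_{t+2}$, so $v_{t+2}\le x_{t+1}$. Thus
$$v_t\ge v_{t+1}+\psi(v_{t+2})-2\epsilon.\tag{6}$$

Suppose that $v_{\tau+1}\ge b_\tau$ for some $\tau\le T$. Then $v_\tau\ge b_\tau$ and $v_{\tau+1}\ge b_{\tau+1}$. Backward induction with (6) gives $v_t\ge b_t$ for all $t\le\tau$, which contradicts $v_0=1<b_0$. Therefore
$$\sum_{t<T}v_t\le1+\sum_{t<T}b_t\le2\ln T+O(1),$$
which is (3). ∎

## B Details and Proofs of the Gradual Release Algorithm

### B.1 Proof Outline

Define
$$\Lambda=\lceil\ln T\rceil,\qquad \ell=8\Lambda,\qquad L=\lfloor T/\Lambda^2\rfloor,\qquad \eta=\frac{30\ell^2}{L-2\ell}=\Theta(\Lambda^4/T).$$
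We take $T$ large throughout. In particular, $\Lambda\ge8$, $L>2\ell$ and $2/T\le\eta<\Lambda^{-2}$.

If $M\ge2\Lambda\,\mathrm{OPT}/T$, then UC meets the bound of Theorem 3. We assume otherwise, so that
$$(L+1)M\le4\,\mathrm{OPT}/\Lambda.\tag{7}$$
Fix an optimal policy, with players $\mathcal U^*_t,\mathcal C^*_t$ and engagement $E_t^*$. Let $F(S)=\sum_i\max_{j\in S}w_{ij}$, with $F(\emptyset)=0$. Write
$$n_t=|\mathcal U_t^*|,\qquad k=|\mathcal C_L^*|,\qquad W=F(\mathcal C_L^*).$$

The first $L$ steps contribute at most $LM$ to OPT. After that, happy users contribute at most $W$ per step. Each user is unhappy at most once, so unhappy users contribute at most $M$ in total. Hence $\mathrm{OPT}\le(L+1)M+TW$, and by (7),
$$W\ge(1-4/\Lambda)\,\mathrm{OPT}/T>0,\qquad M\le4\Lambda W.\tag{8}$$
In particular, $k\ge1$.

We distinguish three cases. In the first, we obtain value $\mathrm{OPT}/2$. In the other two, we obtain value $(2\ln T-O(\ln\ln T))W$, which suffices by (8). In each case the value is earned within the first $T^2$ steps. The constructions use no information about the optimal policy except $k$, which GR enumerates.

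### B.2 When Few Creators Remain

Suppose $k\le T^7$. A *plan* consists of nested sets of creators $S_0\supseteq\dots\supseteq S_{T^2-1}$ with $|S_0|\le T^7$, and an *itinerary* for each user. An itinerary is a possibly empty sequence $(j_0,\dots,j_r)$ with $r<T^2$ and $j_t\in S_t$, such that the user is happy with every entry except possibly the last. We require that each $j\in S_{t+1}$ be the entry $j_t$ of at least $\bar a$ itineraries.

By induction on $t$, every plan can be executed, with users assigned arbitrarily once their itineraries end.

For fixed $T$, there are polynomially many choices of the nested sets, and each choice allows a bounded number of itineraries. We find the most valuable plan by dynamic programming over the users. The state records the audience of each creator in $S_0$ at each time, so it takes at most $(U+1)^{T^9}$ values.

Steps $L,\dots,L+T^2-1$ of the optimal policy form a plan. By (1) and (7), its value is
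$$\sum_{t<T^2}\gamma_tE^*_{L+t}\ge\mathrm{OPT}-(L+1)M\ge\mathrm{OPT}/2 .$$

### B.3 When Many Users Remain

Suppose $n_{2\ell}\ge30\ell^2\bar ak$.

**Building a reserve.** Form $2U$ groups greedily. At each step, choose as host a creator with the most unclaimed happy users. Claim $\bar a$ of these users, or all of them if there are fewer. The group sizes satisfy $\bar a\ge q_1\ge q_2\ge\cdots$. Let $\Gamma(r)=q_1+\dots+q_r$.

Fix $t<\ell$. The set $\mathcal C^*_{2t+1}$ has at most $n_{2t}/\bar a$ creators, and each user in $\mathcal U^*_{2t+2}$ is happy with one of them. Averaging over these creators gives $q_r\ge\bar a\,(n_{2t+2}-\Gamma(r))/n_{2t}$. Since $\Gamma(r)\ge rq_r$,
$$\Gamma(r)\ge\frac{n_{2t+2}}{1+n_{2t}/(r\bar a)} .$$
For $t\le\ell$, let $r_t=\lceil n_{2t}/(2\bar a(2t+1))\rceil$, which lies in $[1,U]$. Then for $t<\ell$,
$$\Gamma(2r_t)\ge\frac{n_{2t+2}}{2t+2}\ge\frac{n_{2t+2}}{2t+3}+\frac{n_{2\ell}}{6\ell^2}\ge2\bar a(r_{t+1}-1)+5\bar ak\ge2\bar a(r_{t+1}+k)+\bar a .$$

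Split the groups into two lists by the parity of their index. Since the sizes are non-increasing, the first $r_t$ groups of either list contain at least
$$\big(\Gamma(2r_t)-\bar a\big)/2\ge\bar a(k+r_{t+1})\tag{9}$$
users.

**Building the roster.** The function $F$ is monotone and submodular. So the greedy algorithm finds a set $S$ of $k$ creators with $F(S)\ge(1-1/e)W$ (Nemhauser et al. 1978). The users in one of the two lists account for at most half of $F(S)$, and we call this list the *reserve*.

The roster begins with $k$ groups, one hosted by each creator in $S$. Each user outside the reserve who is happy with some creator in $S$ joins the group of her favorite one. The groups of the reserve come next, in order.

By (9), Lemma 1 applies with $h_t=k+r_t$ and $\tau=\ell$. So $E_t\ge F(S)/2$ for all $t<\ell$, and
$$V\ge\ell\,(1-\ell/T)\,(1-1/e)\,W/2\ge2\Lambda W .$$

### B.4 When the Remaining Creators Are Almost Self-Supporting

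Suppose $k>T^7$ and $n_{2\ell}<30\ell^2\bar ak$.

**The linear program.** We use a non-negative variable $z_j$ for each creator, and non-negative variables $x_{ij},y_{ij}$ for each happy pair:
$$\begin{aligned}
\max\ \sum_{i,j}w_{ij}y_{ij}\quad\text{subject to}\quad&\sum_jz_j=k,\qquad x_{ij},y_{ij}\le z_j\quad\forall i,j,\\
&\sum_jx_{ij}\le1,\qquad\sum_jy_{ij}\le1\quad\forall i,\\
&\sum_ix_{ij}\le\bar az_j\quad\forall j,\qquad\sum_{i,j}x_{ij}\ge(1-\eta)\bar ak .
\end{aligned}$$

Its optimum is at least $W$. To see this, choose $t\in[2\ell,L)$ with $n_t-n_{t+1}\le n_{2\ell}/(L-2\ell)\le\eta\bar ak$. Each creator in $\mathcal C^*_L$ survives step $t$, so we can select $\bar a$ users assigned to her at that step. At most $\eta\bar ak$ of the selected users are unhappy. Let $x$ indicate the other selected pairs, let $z$ indicate $\mathcal C_L^*$, and let $y$ indicate an assignment that attains $F(\mathcal C_L^*)$.

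**Sampling groups.** An optimal solution defines a random triple $(j,A,B)$. Choose $j$ with probability $z_j/k$, and choose $\xi$ uniformly in $[0,1)$. Let $A=\{i:\xi<y_{ij}/z_j\}$. Lay half-open intervals of lengths $x_{ij}/z_j$ end to end inside $[0,\bar a)$, and let $B$ consist of the users whose intervals meet $\xi+\mathbb Z$.

This distribution has an explicit support of size $O(UC)$, and it satisfies
$$|B|\le\bar a,\qquad\mathbb E|B|\ge(1-\eta)\bar a,\qquad\Pr(i\in A),\ \Pr(i\in B)\le\frac1k,\qquad\mathbb E\sum_{i\in A}w_{ij}\ge\frac Wk.\tag{10}$$

Let $\delta=1/\Lambda$, and draw $m=\lfloor\delta k\rfloor$ independent triples $(j_r,A_r,B_r)$. Define
$$A'_r=A_r\setminus\bigcup_{r'\ne r}(A_{r'}\cup B_{r'}),\qquad Q_r=A'_r\cup\Big(B_r\setminus\bigcup_{r'<r}B_{r'}\Big).$$
The groups $Q_r$ with hosts $j_r$ form a roster, and $P(r)\ge|B_1\cup\dots\cup B_r|$.

**The target schedule.** Let $\theta=1/2+2\delta$, $p_0=\delta$, $p_{t+1}=p_t-\theta p_t^2$ and $h_t=\lfloor kp_t\rfloor$. Let $\tau\ge1$ be the first index with $p_\tau<\eta/\delta$.

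Since $1/p_{t+1}\ge1/p_t+1/2$ and $1/p_{\tau-1}\le\delta/\eta\le\delta T/2$, we have $\tau\le\delta T$. Moreover, $\ln(p_t/p_{t+1})\le p_t/p_{t+1}-1\le\theta p_{t+1}/(1-\delta)^2$. Summing over $t$ gives
$$\sum_{t<\tau}p_{t+1}\ge\frac{(1-\delta)^2}\theta\ln\frac{\delta^2}\eta=2\ln T-O(\ln\ln T).\tag{11}$$

**Audience.** For $t<\tau$, let $X_t=|B_1\cup\dots\cup B_{h_t}|/\bar a$. By (10) and the inequality $1-(1-\pi)^h\ge h\pi-h^2\pi^2/2$,
$$\mathbb EX_t\ge(1-\eta)h_t-\frac{h_t^2}{2k}\ge kp_{t+1}+\delta kp_t^2-1\ge h_{t+1}+\frac k{T^2}.\tag{12}$$
The second step uses $\eta\le\delta p_t$, and the third uses $\delta p_t^2\ge\eta^2\ge4/T^2$.

Changing one triple changes $X_t$ by at most $1$, so the Efron–Stein inequality gives $\operatorname{Var}X_t\le k$. Hence the penalty
$$Z=\frac{T^4}{k^2}\sum_{t<\tau}(X_t-\mathbb EX_t)^2$$
satisfies $\mathbb EZ\le T^5/k<T^{-2}$. Whenever $Z<1$, (12) gives $P(h_t)\ge\bar aX_t\ge\bar ah_{t+1}$ for all $t<\tau$.

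**Engagement.** Let
$$Y=\sum_{t<\tau}\sum_{r\le h_{t+1}}\sum_{i\in A_r'}w_{ij_r}.$$
The sets $A'_r$ are disjoint, so $Y\le TM$. Given triple $r$, a user in $A_r$ appears in another triple with probability at most $2m/k\le2\delta$. By (10) and (11),
$$\mathbb EY\ge(1-2\delta)\frac Wk\sum_{t<\tau}h_{t+1}\ge(2\ln T-O(\ln\ln T))\,W .$$

**Derandomization.** By (8), $TM\,\mathbb EZ\le M/T\le W$. Both $Y$ and $Z$ are linear combinations of polynomially many indicators, each of an event that restricts every triple separately. Their conditional expectations, given any initial triples, can thus be computed in polynomial time.

Fixing the triples one at a time by the method of conditional expectations, we find an outcome with
$$Y-TMZ\ge\mathbb EY-W>0 .$$
Since $Y\le TM$, this outcome has $Z<1$, so Lemma 1 applies. As $\gamma_t\ge1-\delta$ for $t<\tau$,
$$V\ge(1-\delta)Y\ge(1-\delta)(\mathbb EY-W)\ge(2\ln T-O(\ln\ln T))\,W .$$
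This completes the last case and the proof of Theorem 3. ∎
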